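# Minimax Rates for Wasserstein Transfer Learning under Intrinsic Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for distribution-valued regression requires a measure of how close each source is to the target. Zhang et al. (2025) compare signed averages of quantile functions, which need not represent distributions. We ask what is achievable when only the regression functions themselves are close, within Wasserstein distance $\psi$. With $n_0$ target observations, $K$ sources of size $n$, and Fréchet weights that can be negative, the minimax squared error is, up to logarithms,

$$
\min\Big\{\frac1{n_0},\ \frac1{Kn}+\psi^2+\Big(\frac{\psi^3}{n}\Big)^{2/5}+\Big(\frac{\psi^2}{n}\Big)^{4/7}\Big\}.
$$

The last two terms are absent for Euclidean means. We prove that no estimator avoids them, and we attain the rate without knowing $\psi$. For fixed $n$, the exact order is $\min\{n_0^{-1},K^{-1}+\psi^{8/7}\}$. The analysis also gives a sharp inequality for the isotonic projection of an average.

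## 1 Introduction

Transfer learning is useful when the sources would give nearly the same answer as the target. Suppose $K$ sources of size $n$ have Euclidean means within $\psi$ of the target mean. The optimal squared error is then of order

$$
\min\{n_0^{-1},\ (Kn)^{-1}+\psi^2\}. \tag{1}
$$

Zhang et al. (2025) brought transfer learning to Fréchet regression with univariate distributions as responses. At a query point, the regression function $m_k$ of study $k$ is the projection onto Wasserstein space of a signed average $f_k$ of quantile functions. Their algorithm, WaTL, averages estimates of the $f_k$, corrects the average with target data, and projects. Its error is bounded in terms of $\psi_{\rm ext}=\max_k\|f_k-f_0\|_2$.

However, the estimand is $m_0$ and the loss is the Wasserstein distance. The corresponding similarity assumption is $\max_k d_{\mathcal W}(m_k,m_0)\le\psi$, which we call *intrinsic*. It is weaker than $\psi_{\rm ext}\le\psi$. Since Wasserstein space on the line is flat, one might expect the theory to improve all the way to (1) under this assumption. We show that it cannot, and we determine the rate that replaces (1).

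### 1.1 Contributions

**Lower bound.** Two additional terms are unavoidable, even when all studies share a known covariate law. For example, take $n_0\le n$ and $\psi=(Kn)^{-1/2}$. According to (1), all $K$ sources count fully. In Wasserstein regression they are worth at most $K^{3/5}$ exact copies of the target population, up to logarithms.

**Methodology.** We construct an estimator that matches the lower bound up to logarithms. It adapts to $\psi$ and allows unknown, unequal covariate laws.

**Limits of pooling.** Averaging before projecting can turn a discrepancy $\psi$ into an error of order $\psi^{4/7}$, and no worse. Pooling is therefore optimal for sources of fixed size. For large sources, WaTL can lose a polynomial factor under every choice of its regularization parameter.

### 1.2 Related Work

**Transfer learning.** The closest work is Zhang et al. (2025), which builds on Petersen and Müller (2019) and gives upper bounds in terms of $\psi_{\rm ext}$. Duan and Wang (2023) prove bounds of the form (1) for multi-task learning. Related minimax theories cover sparse regression (Li et al., 2022), functional means (Cai et al., 2024), and adaptation to unknown source biases (Chakraborty and Maity, 2026). The obstruction found here persists when $\psi$ is known and every source is informative.

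**Isotonic projection.** Yang and Barber (2019) study its contraction properties, and Fang and Guntuboyina (2019) its risk under misspecification. Banerjee et al. (2019) analyze averages of isotonic fits from a single population. We instead need to control functions that may be far apart although their projections are close.

**Techniques.** The lower bound uses moment matching, in the tradition of Lepski et al. (1999) and Wu and Yang (2019). Removing least squares bias with determinant weights follows Dereziński and Warmuth (2017) and Dereziński and Mahoney (2019). Our final correction with target data is Step 2 of WaTL.

## 2 Preliminaries

### 2.1 Notations

The norm and inner product of $L^2(0,1)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. For a function $g$, write $\mathrm{TV}(g)$ for its total variation, $g[y,z]=g(z)-g(y)$ for an increment, and $\operatorname{osc}(g;I)$ for its oscillation on $I$, taken to be zero if $I$ is empty. The Lebesgue measure of $T\subset\mathbb R$ is $|T|$.

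Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $p$, $x$, and the quantities $R_1,R_2,\kappa$ in Section 4.

### 2.2 Wasserstein Space

We identify a distribution with its quantile function. Then $\mathcal W$ is the closed convex cone of nondecreasing functions in $L^2(0,1)$, and $d_{\mathcal W}$ is the $L^2$ distance. The projection $\Pi$ onto $\mathcal W$ is nonexpansive and positively homogeneous. It satisfies $\langle f-\Pi f,g\rangle\le0$ for all $g\in\mathcal W$.

The primitive of $\Pi f$ is the greatest convex minorant of the primitive of $f$ (see, e.g., Natile and Savaré, 2009). Thus the gap

$$
H_f(u)=\int_0^u(f-\Pi f)
$$

is nonnegative and vanishes at $0$ and $1$. Moreover, $\Pi f$ is constant on each component of $\{H_f>0\}$.

### 2.3 Fréchet Regression

Let $X\in\mathbb R^p$ have mean $EX$ and covariance $\Sigma$, and let $Q$ be the quantile function of the response. Fix a query point $x$. The global Fréchet regression function at $x$ is

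$$
m=\Pi f,\qquad f=E\{s(X)Q\},\qquad s(X)=1+(X-EX)^{\mathsf T}\Sigma^{-1}(x-EX).
$$

## 3 Methodology

### 3.1 Setup

We observe $n_0$ independent pairs $(X,Q)$ from the target, indexed by $k=0$. Independently, we observe $n$ pairs from each source $k=1,\dots,K$. Study $k$ has its own $\Sigma_k$, $f_k$ and $m_k$. Put $N=Kn$ and $L=\log N$.

Throughout, $\|X\|\le R_1$, $\Sigma_k\succeq R_2I$, and $0\le Q\le1$. Hence $|s|$, $\sup|f_k|$ and $\mathrm{TV}(f_k)$ are all at most $s_*=1+2R_1(\|x\|+R_1)/R_2$.

### 3.2 Determinant-Weighted Pooling

For a group of $p+1$ observations from one study, let $\mathbf X$ be the square matrix with rows $(1,X_i^{\mathsf T})$. Define

$$
\omega=(\det\mathbf X)^2,\qquad Z=\det(\mathbf X)\,(1,x^{\mathsf T})\operatorname{adj}(\mathbf X)\,(Q_1,\dots,Q_{p+1})^{\mathsf T}.
$$

Form $b=\lfloor n/(2p+2)\rfloor$ disjoint groups in each source and $\lfloor n_0/(p+1)\rfloor$ in the target. Let $\widehat\omega_k$ and $\widehat Z_k$ be the averages over the groups of study $k$. With $\omega_*=(p+1)!\,R_2^p$, set

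$$
\widehat m_0=\Pi\Big(\frac{\widehat Z_0}{\max(\widehat\omega_0,\omega_*)}\Big),\qquad
\widehat m_{\rm pool}=\Pi\Big(\frac{\sum_{k\ge1}\widehat Z_k}{\max(\sum_{k\ge1}\widehat\omega_k,K\omega_*)}\Big).
$$

### 3.3 Minimum Dispersion Transfer

To improve on pooling, we search among all source functions compatible with the data for those whose projections agree best. Below, $\beta=L/n$ and $C_0$ is a sufficiently large constant.

**Algorithm 1.**

1. *Noise profiles.* In each source, average the quantile functions of $b$ observations not used in the groups. Call the average $\overline Q_k$ and put $W_k=\lfloor b\overline Q_k\rfloor/b$. Let $\mathcal A$ consist of all intersections of at most $2\lceil\log_2n\rceil+2$ sets of the form
$$
\{1\le k\le K:\operatorname{osc}(W_k;I)\le v\},\qquad I\subset(0,1)\text{ an interval},\quad v\ge0 .
$$

2. *Compatible functions.* Let $\mathcal G$ be the set of $(g_1,\dots,g_K)$ with $\sup|g_k|\le s_*$ and $\mathrm{TV}(g_k)\le s_*$ whose residuals $\varepsilon_k=\widehat Z_k-\widehat\omega_kg_k$ satisfy
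$$
|\varepsilon_k[y,z]|\le C_0\big(\sqrt{\beta W_k[y,z]}+\beta\big)\quad\text{for all }k\text{ and a.e. }y<z, \tag{2}
$$
$$
\Big\|\frac1K\sum_{k\in A}\varepsilon_k\Big\|_{L^\infty}\le \frac{C_0L}{\sqrt N}\quad\text{for all }A\in\mathcal A. \tag{3}
$$

3. *Minimum dispersion.* Minimize $\sum_k\|\Pi g_k-\widetilde m\|_2^2$ over $\mathcal G$, where $\widetilde m=K^{-1}\sum_k\Pi g_k$. Keep the resulting $\widetilde m$. If $\mathcal G$ is empty, put $\widetilde m=0$.

4. *Target correction.* With $\lambda=C_0\sqrt{L/n_0}$, return
$$
\widehat m=\operatorname*{arg\,min}_{g}\ \|g-\widehat m_0\|_2^2+\lambda\|g-\widetilde m\|_2 .
$$

By Helly's theorem, $\mathcal G$ is compact in $L^2(0,1)^K$. The minimum in Step 3 is therefore attained, and a minimizer can be chosen measurably (Brown and Purves, 1973). Step 4 projects $\widetilde m$ onto the ball of radius $\lambda/2$ around $\widehat m_0$, so $\widehat m\in\mathcal W$. The purpose of $\mathcal A$ is to let the analysis discard, at each response value, the sources that are unusually noisy there.

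## 4 Theory

**Condition 1.** In every study, $\|X\|\le R_1$, $\Sigma_k\succeq R_2I$ with $R_2>0$, and the responses are supported on $[0,1]$. Also, $n\ge2p+2$ and $n_0\ge p+1$.

**Lemma 1.** *Under Condition 1, a group from study $k$ satisfies $E\omega=(p+1)!\det\Sigma_k\ge\omega_*$ and $EZ=(E\omega)f_k$. With $w_k=\det\Sigma_k/\sum_{j\ge1}\det\Sigma_j$,*

$$
E\|\widehat m_0-m_0\|_2^2\lesssim \frac1{n_0},\qquad E\Big\|\widehat m_{\rm pool}-\Pi\Big(\sum_{k\ge1}w_kf_k\Big)\Big\|_2^2\lesssim \frac1N .
$$

*Moreover, $P(\|\widehat m_0-m_0\|_2>\lambda/2)\le1/N$.*

**Condition 2.** Some covariate law $\Gamma$ allowed by Condition 1 has $\Gamma\{s(X)<0\}>0$. Put $s_\pm=E_\Gamma\max(\pm s,0)$ and $\kappa=\min(s_-,1)/2$.

*Remark 1.* For the uniform design on $(0,1)$ in the simulations of Zhang et al. (2025), negative weights occur at every $x\notin[1/3,2/3]$. If no study has negative weights, then $f_k=m_k$, and Lemma 1 gives the upper bound (1). Condition 2 is thus necessary for a slower rate.

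For $\psi\in[0,1]$, let $\Theta(\psi)$ contain all target and source laws that satisfy Condition 1 and $\max_kd_{\mathcal W}(m_k,m_0)\le\psi$. Define

$$
\mathcal R=\inf_{\check m}\sup_{\Theta(\psi)}E\,d_{\mathcal W}^2(\check m,m_0),\qquad
\Phi(\psi,n)=\Big(\frac{\psi^3}n\Big)^{2/5}+\Big(\frac{\psi^2}n\Big)^{4/7}.
$$

The infimum is over all estimators, including those that know $\psi$.

**Theorem 1.** *Under Conditions 1 and 2, for all $K\ge1$ and $\psi\in[0,1]$,*

$$
\mathcal R\gtrsim\min\Big\{\frac1{n_0},\ \frac1N+\psi^2+L^{-6}\Phi(\psi,n)\Big\}.
$$

*This remains true if every study is known to have covariate law $\Gamma$.*

The proof hides many small violations of monotonicity in each $f_k$. Projection almost erases them within a source, but their average over sources imitates a change in the spread of the target. The next inequality limits this effect.

**Theorem 2.** *Let $f_1,\dots,f_K$ be any functions with $\mathrm{TV}(f_k)\le V$, let $(w_k)$ be probability weights, and let $m\in\mathcal W$ be bounded. If $\sum_kw_k\|\Pi f_k-m\|_2^2\le\psi^2$, then*

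$$
\Big\|\Pi\Big(\sum_kw_kf_k\Big)-m\Big\|_2\le\psi+9V^{3/7}\psi^{4/7}.
$$

*If the distribution $m$ has density at most $B$, the left side is also at most $\psi+3V^{1/2}B^{1/6}\psi^{2/3}$.*

Combining the argument behind Theorem 2 with constraints (2) and (3) gives the matching upper bound.

**Theorem 3.** *Under Condition 1, Algorithm 1 satisfies, for every $\psi\in[0,1]$,*

$$
\sup_{\Theta(\psi)}E\,d_{\mathcal W}^2(\widehat m,m_0)\lesssim\min\Big\{\frac L{n_0},\ \frac{L^2}N+\psi^2+\Phi(\psi,n/L)\Big\}.
$$

Up to logarithms, the cost of dissimilarity therefore has three regimes.

| Discrepancy | Contribution to the squared error |
|---|---|
| $\psi\ge n^{-1/2}$ | $\psi^2$ |
| $n^{-3}\le\psi\le n^{-1/2}$ | $\psi^{6/5}n^{-2/5}$ |
| $\psi\le n^{-3}$ | $\psi^{8/7}n^{-4/7}$ |

*Remark 2.* Suppose $n_0\le n$ and $K$ is large. Up to logarithms, the fully pooled rate $1/N$ is attainable exactly when

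$$
\psi\lesssim\min\{n^{-1/2}K^{-5/6},\ n^{-3/8}K^{-7/8}\}.
$$

The Euclidean threshold is $n^{-1/2}K^{-1/2}$.

For sources of fixed size the logarithms disappear. The next result also shows that (1) still fails when the target distribution has a bounded density.

**Theorem 4.** *Assume Conditions 1 and 2.*

*(i) With constants that may also depend on $n$,*
$$
\mathcal R\asymp\min\{n_0^{-1},\ K^{-1}+\psi^{8/7}\}.
$$

*(ii) Restrict $\Theta(\psi)$ by requiring $m_0$ to have density at most $B$, where $B\ge16/\kappa$. With constants that may also depend on $n,n_0,B$, the minimax risk is of order $K^{-1}+\psi^{4/3}$.*

*Both rates are attained by the better of $\widehat m_0$ and $\widehat m_{\rm pool}$.*

In particular, neither exponent of $\psi$ in Theorem 2 can be improved.

## 5 An Explicit Example

Let $K\ge3$, and let $q$ equal $(2j-1)/K-1$ on the cell $((j-1)/K,j/K]$. For $k<K$, let $\varphi_k$ equal $1$ on cell $k$, $-1$ on cell $k+1$, and $0$ elsewhere. Put $\varphi_K=0$ and

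$$
f_0=m_0=\kappa\Big(\frac12+\frac{2q}{K^2}\Big),\qquad f_k=m_0+\kappa\,\frac kK\Big(1-\frac kK\Big)\varphi_k .
$$

The target $m_0$ is uniform on $K$ equally spaced atoms. For $k<K$, projecting $f_k$ merges two neighboring atoms of $m_0$ at their midpoint. Hence $\psi^2=8\kappa^2K^{-7}$. In contrast,

$$
\overline f=\frac1K\sum_{k=1}^Kf_k=\kappa\Big(\frac12+\frac q{K^2}\Big)
$$

is a distribution with half the spread of $m_0$. Its squared distance from $m_0$ is at least $\kappa^2K^{-4}/4\asymp\psi^{8/7}$. The target correction in WaTL removes this bias only at the cost of the target-only error.

**Theorem 5.** *Under Condition 2, these functions arise from laws satisfying Condition 1 for which the following holds. If $n\ge C(n_0+K^4)$, then with probability at least $1/24$, WaTL has squared error at least $c\min(n_0^{-1},K^{-4})$, simultaneously for all values of its regularization parameter.*

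Take $n_0=K^4$ and $n=K^6$. WaTL then has squared error at least of order $K^{-4}$, while Algorithm 1 achieves $K^{-33/5}$ up to logarithms. Substituting $\psi$ for $\psi_{\rm ext}$ in Theorem 2 of Zhang et al. (2025) would give $O_p(K^{-5+4\epsilon})$. That strengthening of their theorem is therefore false for $\epsilon<1/4$. The example does not contradict their theorem as stated.

## 6 Conclusion

Closeness of regression functions in the Wasserstein metric supports polynomially less transfer than closeness of Euclidean means. The loss comes from negative Fréchet weights and the projection they require, and Theorems 1 and 3 identify its exponents.

Some limitations remain. The bounds differ by logarithms when $n$ grows. The upper bounds assume bounded covariates and equal source sizes. Step 3 of Algorithm 1 is a nonconvex problem, and we do not give an efficient implementation.

## A Proof

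### A.1 Proof of Lemma 1

Let $(a_i,a_i')$, $1\le i\le p+1$, be i.i.d. pairs of bounded vectors in $\mathbb R^{p+1}$. Expanding both determinants gives Andréief's identity,

$$
E\{\det(a_1,\dots,a_{p+1})\det(a_1',\dots,a_{p+1}')\}=(p+1)!\det E(a_1a_1'^{\mathsf T}).
$$

Put $\widetilde X=(1,X^{\mathsf T})^{\mathsf T}$ and $G=E\widetilde X\widetilde X^{\mathsf T}$, so that $\det G=\det\Sigma_k$. Taking $a=a'=\widetilde X$ gives $E\omega$. Now replace one coordinate of $a'$ by $Q(u)$. Cramer's rule gives

$$
EZ=(E\omega)(1,x^{\mathsf T})G^{-1}E(\widetilde XQ)=(E\omega)f_k .
$$

Since $E\widehat\omega_0\ge\omega_*$ and $\Pi$ is nonexpansive,

$$
\|\widehat m_0-m_0\|_2\lesssim\|\widehat Z_0-E\widehat Z_0\|_2+|\widehat\omega_0-E\widehat\omega_0|.
$$

Both terms involve averages of order $n_0$ independent bounded variables. A variance calculation and the bounded differences inequality give the two claims about $\widehat m_0$. The same variance calculation over all $Kb\asymp N$ source groups gives the claim about $\widehat m_{\rm pool}$. ∎

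### A.2 Proof of Theorem 1

We use Le Cam's bound (Tsybakov, 2009, Chapter 2). Suppose two priors on $\Theta(\psi)$ fix $m_0$ at $m'$ and $m''$, respectively, and the resulting data laws are within total variation $1/2$. Then $\mathcal R\ge\|m'-m''\|_2^2/16$.

**Parametric terms.** Take $X\sim\Gamma$ and $Q(u)=(u+\xi)/2$, where $\xi$ is Bernoulli and independent of $X$. Changing the success probability from $1/2$ to $1/2+h$ moves the regression function by $h/2$. The Kullback–Leibler divergence per observation is at most $4h^2$.

Make this change either in all studies, with $h=c(n_0+N)^{-1/2}$, or only in the target, with $h=c\min(\psi,n_0^{-1/2})$. Together the two choices give

$$
\mathcal R\gtrsim\min\{n_0^{-1},\ N^{-1}+\psi^2\}. \tag{4}
$$

From now on, assume $\psi>0$.

**Realizing signed functions.** A *label* is a function $\varphi=\varphi^+-\varphi^-$ with a fixed decomposition into nondecreasing, left-continuous functions with values in $[0,2]$. Draw a label from a finite list, independently of $X\sim\Gamma$, and set

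$$
Q=\begin{cases}\kappa\varphi^+/s_+,&s(X)\ge0,\\ \kappa\varphi^-/s_-,&s(X)<0.\end{cases}
$$

Since $s_+=1+s_-$, Condition 1 holds, and $f=\kappa E\varphi$. The data are a fixed randomization of the labels. It therefore suffices to bound total variation between laws of labels.

**The two targets.** Fix an integer $J\ge2$, a length $\ell\in(0,1]$, and $0<\delta\le\ell/16$. Put $u_j=j\ell/J$ and, for $1\le j<J$,

$$
\chi_j=\frac jJ\Big(1-\frac jJ\Big),\qquad \varphi_j=1_{(u_{j-1},u_j]}-1_{(u_j,u_{j+1}]},\qquad q=-J\sum_{j=1}^{J-1}\chi_j\varphi_j .
$$

Then $q=(2j-1)/J-1$ on $(u_{j-1},u_j]$ and $q=0$ beyond $\ell$. In particular, $\|q\|_2^2=\ell(1-J^{-2})/3\ge\ell/4$. For $\theta\in\{0,1\}$, define the nondecreasing function

$$
\mu_\theta(u)=\frac14+\frac{\delta u}\ell+2\delta\{q(u)+1_{(\ell,1)}(u)\}-\theta\delta q(u).
$$

The functions $4\mu_0$, $\pm q$, $\pm\varphi_j$ and $0$ are all labels.

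Under hypothesis $\theta$, the target draws $4\mu_0$ and $0$ with probability $1/4$ each, and $\pm q$ with probabilities $1/4\mp\theta\delta/2$. Thus $m_0=\kappa\mu_\theta$, and the two values of $m_0$ are at squared distance at least $\kappa^2\ell\delta^2/4$. The chi-squared divergence per observation is $2\delta^2$. By Pinsker's inequality, the two target samples are within total variation $\sqrt{n_0}\,\delta$.

**The sources.** Let $\gamma\in(0,1)$ and $a=J\delta/\gamma$. For $\zeta\in[0,1]^{J-1}$ with $a\sum_j\zeta_j\le1$, let $P_\zeta$ be the following law.

| Label | $4\mu_0$ | $\varphi_j$ | $-\varphi_j$ | $0$ |
|---|---|---|---|---|
| Probability | $\frac14$ | $\frac1{8J}+a\chi_j\zeta_j$ | $\frac1{8J}$ | the remainder, at least $\frac14$ |

For other $\zeta$, put $P_\zeta=P_{(0,\dots,0)}$. When $a\sum_j\zeta_j\le1$, the mean label can be written, for either $\theta$, as

$$
f_\zeta=\mu_\theta+a\sum_j\chi_j(\zeta_j-\theta\gamma)\varphi_j .
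$$

**Lemma 2.** *Suppose $\zeta_j\ge\theta\gamma$ for all $j$, and call $j$ active if the inequality is strict. If there are $S$ active indices and no run of more than $D$ consecutive ones, then*

$$
\|\Pi f_\zeta-\mu_\theta\|_2^2\le72\,\ell\delta^2D^2S/J^3 .
$$

*Proof.* The primitive of $\varphi_j$ is a nonnegative tent. So the primitive of $f_\zeta$ dominates the convex primitive of $\mu_\theta$. The two agree outside the disjoint open intervals $(u_i,u_{i+R+1})$ that correspond to maximal active runs $i+1,\dots,i+R$.

The greatest convex minorant lies between the two primitives. Hence $\Pi f_\zeta=\mu_\theta$ almost everywhere outside these intervals. Comparing slopes at the endpoints of such an interval shows that, on it, $\Pi f_\zeta$ lies between the infimum and the supremum of $\mu_\theta$.

The interval has length at most $2R\ell/J$, and $\mu_\theta$ oscillates on it by at most $6R\delta/J$. It therefore contributes at most $72\ell\delta^2R^3/J^3$. Finally, $\sum R^3\le D^2S$. ∎

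**Lemma 3.** *Let $D\ge1$ be an integer, $0<\eta\le1/2$, and $\gamma=\eta/(7D^2)$. There are probability measures $\pi_\theta$ on $\{\theta\gamma\}\cup(\gamma,1]$, for $\theta=0,1$, that have the same first $D$ moments and satisfy $\pi_\theta((\gamma,1])\le\eta$.*

*Proof.* Use the nodes $0$, $\gamma$, and $y_i=i^2/D^2$ for $1\le i\le D$. Give node $y$ the divided-difference weight $w(y)=\prod_{y'\ne y}(y-y')^{-1}$. These weights alternate in sign and annihilate polynomials of degree at most $D$. Normalize their positive and negative parts to probability measures, and let $\pi_0$ be the one charging $0$.

The normalizing mass is at least $|w(0)|$, and

$$
\frac{|w(y_i)|}{|w(0)|}=\frac{\gamma}{y_i-\gamma}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac{4\gamma D^2}{i^2}.
$$

These ratios sum to less than $7\gamma D^2=\eta$. ∎

**Choice of parameters.** Take $\ell=1$ and $2\le J\le2N$. Put

$$
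M=\min(J,n),\qquad \eta=\frac M{2J},\qquad D=\lceil\log_2(16KJ)\rceil\lesssim L,\qquad\gamma=\frac\eta{7D^2},
$$

$$
\delta^2=\min\Big\{\frac1{256n_0},\ \frac{M}{56^2nD^6J^4},\ \frac{\psi^2J^3}{144D^3M}\Big\}.
$$

Then

$$
a\le\frac1{4D\sqrt{nM}}\le\frac1{4DM}. \tag{5}
$$

Under hypothesis $\theta$, each source independently receives a vector $\zeta$ with i.i.d. $\pi_\theta$ coordinates. Under either hypothesis, $j$ is active exactly when $\zeta_j>\gamma$.

Call $\zeta$ *typical* if $S\le M+D$ and no active run is longer than $D$. Markov's inequality applied to $2^S$ gives

$$
P(S>M+D)\le2^{-M-D}e^{J\eta}\le2^{-D}. \tag{6}
$$

A union bound over starting points of runs then shows that $\zeta$ is atypical with probability at most $J2^{-D}$.

If $S\le M+D$, then $1+\sum_j\zeta_j\le1+J\gamma+M+D\le4DM$. By (5), $P_\zeta$ is then given by the table, even after one coordinate is changed arbitrarily within $[0,1]$. For typical $\zeta$, Lemma 2 and $S\le2MD$ give $\|m_k-m_0\|_2\le\psi$.

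**Indistinguishability.** Consider the mixture of $P_\zeta^{\otimes n}$ for one source. We switch the coordinates from $\pi_0$ to $\pi_1$ one at a time. When switching coordinate $j$, condition on the others. The bound (6) also holds for these hybrid laws. So, except with probability $2^{-D}$, at most $M+D$ of the others are active.

In that case $P_\zeta$ is affine in $z=\zeta_j$. It moves mass $y=a\chi_jz$ between two labels, each of which has probability at least $1/(8J)$ at $z=0$. Extend this vector of probabilities to complex $z$. For $v>0$ and complex $y$,

$$
|v+y|\le v+\operatorname{Re}y+\min\{2|y|,\ |y|^2/(2v)\}.
$$

On the circle $|z|=2$ we have $|y|\le a/2$. By (5),

$$
\|P_\zeta\|_{\ell^1}\le1+2\min(a,a^2J)\le1+\frac1{2n},\qquad\text{so}\qquad\|P_\zeta^{\otimes n}\|_{\ell^1}\le2 .
$$

By Cauchy's estimate, the coefficient of $z^i$ in $P_\zeta^{\otimes n}$ has $\ell^1$ norm at most $2^{1-i}$. The moments of $\pi_0$ and $\pi_1$ agree up to order $D$ and differ by at most one thereafter. So the conditional total variation is at most $2^{-D}$.

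Summing over coordinates and sources bounds the total variation between the two source mixtures by $2KJ2^{-D}$. Now condition both priors on every $\zeta$ being typical. This adds at most $2KJ2^{-D}$ and places the priors in $\Theta(\psi)$. Including the target, the total variation is at most $1/4+1/16$. Le Cam's bound gives

$$
\mathcal R\gtrsim\min\{n_0^{-1},L^{-6}r(J)\},\qquad r(J)=\min\Big\{\frac M{nJ^4},\frac{\psi^2J^3}M\Big\}. \tag{7}
$$

**Optimization.** The bound (7) extends to real $J\in[1,N]$, because replacing $J$ by $\lfloor J\rfloor+1$ reduces $r$ by a factor of at most $16$. There are three cases.

- If $\psi\ge n^{-1/2}$, then $\Phi\le2\psi^2$, and (4) suffices.
- If $n^{-3}\le\psi<n^{-1/2}$, take $J=(n\psi^2)^{-1/5}\in[1,n]$. Then $r(J)=(\psi^3/n)^{2/5}\ge\Phi/2$.
- If $\psi<n^{-3}$, take $J=(n/\psi^2)^{1/7}>n$. Then $r(J)=J^{-4}=(\psi^2/n)^{4/7}\ge\Phi/2$. If this $J$ exceeds $N$, then $\Phi\le2/N$, and (4) suffices.

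Combining (4) and (7) proves the theorem. ∎

### A.3 Proof of Theorem 2

For bounded $m\in\mathcal W$, put

$$
\tau_m(t)=|\{m\le t\}|,\qquad I_m(t,r)=\{u:|m(u)-t|<r\}.
$$

Then $y<\tau_m(t)<z$ implies $m(y)\le t<m(z)$. Also,

$$
\langle f-\Pi f,1_{\{m>t\}}\rangle=-H_f(\tau_m(t)). \tag{8}
$$

Fix $\delta>0$ and a nondecreasing $W:(0,1)\to[0,1]$. Call a level $t\in\mathbb R$ *regular for $(m,W)$* if

$$
\operatorname{osc}(W;I_m(t,r))\le2r/\delta\quad\text{for all }r>0 .
$$

The following lemma is a form of the Hardy–Littlewood maximal inequality.

**Lemma 4.** *The irregular levels form an open set of measure at most $3\delta$.*

*Proof.* Irregularity is witnessed by strict inequalities at two points, so the set is open. Cover a compact subset by finitely many witnessing intervals $(t-r,t+r)$. By Vitali's lemma, some disjoint subfamily has total length at least a third of the measure of that subset. The corresponding intervals $I_m(t,r)$ are disjoint, so the oscillations of $W$ on them sum to at most one. The total length is therefore at most $\delta$. ∎

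The next lemma is the main geometric estimate. Write $\mathrm{id}(u)=u$.

**Lemma 5.** *Let $f,g$ have bounded variation, and put $d=f-g$ and $e=\|\Pi f-m\|_2$. Let $T$ be a measurable set of levels regular for $(m,\mathrm{id})$. Suppose that*

$$
|d[y,z]|\le\alpha_1\sqrt{m[y,z]}+\alpha_2
$$

*for almost every pair $y<z$ such that $[m(y),m(z))$ meets $T$. Then*

$$
\int_T(H_f-H_g)(\tau_m(t))\,dt\le2\alpha_1e^{3/2}+6\Big(\frac{\alpha_2^2\,\mathrm{TV}(d)}\delta\Big)^{1/3}e^{4/3}.
$$

*Proof.* The integrand is nonpositive unless $u=\tau_m(t)$ lies in a component $I=(u_-,u_+)$ of $\{H_f>0\}$. Let $c_I$ be the value of $\Pi f$ on $I$, and put

$$
e_I^2=\int_I(m-c_I)^2,\qquad v_I=\min\{\alpha_2,\operatorname{osc}(d;I)\},\qquad\rho(t)=\min(u-u_-,u_+-u).
$$

Then $\sum_Ie_I^2\le e^2$ and $\sum_Iv_I^3\le\alpha_2^2\,\mathrm{TV}(d)$.

The gap $H_f(u)$ equals the height of the primitive of $f$ above its chord over $I$. The gap $H_g(u)$ is at least the corresponding height for $g$. Hence, for $t\in T$,

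$$
\begin{aligned}
(H_f-H_g)(u)&\le\frac1{|I|}\int_{u_-}^u\!\int_u^{u_+}\{d(y)-d(z)\}\,dz\,dy\\
&\le\frac{\alpha_1}{|I|}\int_{u_-}^u\!\int_u^{u_+}\sqrt{m[y,z]}\,dz\,dy+v_I\rho(t).
\end{aligned} \tag{9}
$$

*First term.* A pair $(y,z)$ contributes only when $t\in[m(y),m(z))$. The integral of this term over $t$ is therefore at most

$$
\frac{\alpha_1}{|I|}\iint_{y<z,\ y,z\in I}m[y,z]^{3/2}\le2\alpha_1\int_I|m-c_I|^{3/2}.
$$

Summing over $I$ and applying Jensen's inequality gives at most $2\alpha_1e^{3/2}$.

*Second term.* We bound $\rho=\rho(t)$ in two ways. If $t\le c_I$, then $m\le t\le c_I$ on $(u-\rho,u)$. If $t>c_I$, then $m>t>c_I$ on $(u,u+\rho)$. In both cases,

$$
\rho\,(t-c_I)^2\le e_I^2 .
$$

Next, for $0<h<\rho$, both points $u\pm h$ belong to $I_m(t,r)$ whenever $r>m[u-h,u+h]$. Regularity gives $m[u-h,u+h]\ge\delta h$. Thus

$$
e_I^2\ge\int_0^\rho\frac{\delta^2h^2}2\,dh=\frac{\delta^2\rho^3}6 .
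$$

With $\rho_I=(6e_I^2/\delta^2)^{1/3}$, the two bounds give

$$
\int_{\{t\in T:\,\tau_m(t)\in I\}}\rho(t)\,dt\le\int_{\mathbb R}\min\Big(\rho_I,\frac{e_I^2}{h^2}\Big)dh=4e_I\sqrt{\rho_I}\le6\delta^{-1/3}e_I^{4/3}.
$$

Hölder's inequality, $\sum_Iv_Ie_I^{4/3}\le(\sum_Iv_I^3)^{1/3}(\sum_Ie_I^2)^{2/3}$, completes the proof. ∎

**Proof of Theorem 2 given Lemma 5.** Let $T$ be the set of all levels regular for $(m,\mathrm{id})$, and put

$$
m^T=m-\int_{T^c}1_{\{m>t\}}\,dt .
$$

This function is nondecreasing and satisfies $|m^T-m|\le|T^c|$. Let $g=\Pi(\sum_kw_kf_k)$ and $\Delta=\|g-m^T\|_2$. The projection inequality, the bound $\langle f_k-\Pi f_k,g\rangle\le0$, and (8) give

$$
\Delta^2\le\sum_kw_k\langle f_k-m^T,g-m^T\rangle\le(\psi+|T^c|)\Delta+\sum_kw_k\int_TH_{f_k}(\tau_m(t))\,dt .
$$

Apply Lemma 5 to the pair $(f_k,0)$ with $\alpha_1=0$ and $\alpha_2=V$. By Jensen's inequality, the last sum is at most $6V\delta^{-1/3}\psi^{4/3}$. Hence

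$$
\|g-m\|_2\le\psi+2|T^c|+(6V\delta^{-1/3}\psi^{4/3})^{1/2}.
$$

For the first claim, use Lemma 4 and take $\delta=V^{3/7}\psi^{4/7}$, or let $\delta\downarrow0$ if $V\psi=0$. For the second, take $\delta=1/B$, in which case every level is regular. ∎

### A.4 Proof of Theorem 3

**Lemma 6.** *If $C_0$ is large enough, then with probability at least $1-C/N$, we have $(f_1,\dots,f_K)\in\mathcal G$ and $K^{-1}\sum_{k\ge1}\widehat\omega_k\ge\omega_*/2$.*

*Proof.* The second claim follows from Hoeffding's inequality. For the first, let $\varepsilon_k=\widehat Z_k-\widehat\omega_kf_k$, and let $V_k$ be the mean of $Q$ in source $k$. By Lemma 1, $Z-\omega f_k$ is centered. It is bounded, and for $y<z$,

$$
|(Z-\omega f_k)[y,z]|\lesssim\sum_{i=1}^{p+1}Q_i[y,z]+V_k[y,z]. \tag{10}
$$

The level sets of $\lfloor N\sum_kV_k\rfloor$ partition $(0,1)$ into at most $N^2$ intervals, which we call cells. Choose a representative point in each. By monotone convergence, $E\operatorname{osc}(Q;I)=\operatorname{osc}(V_k;I)\le1/N$ on each cell $I$.

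*Constraint (2).* Consider $b$ i.i.d. bounded variables whose mean absolute value is $O(v)$. By Bernstein's inequality, their average is within $O(\sqrt{\beta v}+\beta)$ of its mean with probability at least $1-2N^{-7}$. In every source, apply this to:

- the increments of $Z-\omega f_k$ between representatives;
- the increments, between representatives, of the quantile functions averaged in $\overline Q_k$;
- the cell oscillations of the quantile functions in both parts of the sample.

There are $O(N^5)$ events. With probability $1-O(N^{-2})$, all representatives $y<z$ and all cells $I$ therefore satisfy

$$
|\varepsilon_k[y,z]|\lesssim\sqrt{\beta V_k[y,z]}+\beta,\qquad V_k[y,z]\le2\overline Q_k[y,z]+C\beta,
$$

$$
\operatorname{osc}(\varepsilon_k;I)+\operatorname{osc}(\overline Q_k;I)\lesssim\beta .
$$

Since $|W_k-\overline Q_k|\le1/b\lesssim\beta$, constraint (2) follows for all $y<z$.

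*Constraint (3).* The vector $(W_1,\dots,W_K)(u)$ is coordinatewise nondecreasing and takes at most $Kb+1\le N$ values. Its oscillations over intervals thus form at most $N^2$ vectors. Each vector has at most $K+1\le N$ sublevel sets of indices. Hence $\log\#\mathcal A\lesssim L^2$.

The family $\mathcal A$ is independent of the groups. Conditionally on it, Hoeffding's inequality and a union bound give the bound in (3) at all representatives, with probability $1-O(N^{-2})$. By (10) and Hoeffding's inequality again, with the same probability,

$$
\frac1K\sum_k\operatorname{osc}(\varepsilon_k;I)\lesssim\frac1N+\sqrt{\frac LN}\quad\text{for every cell }I .
$$

This extends (3) to all points. ∎

**Proof of Theorem 3 given Lemma 6.** Work on the event of Lemma 6, and let $(g_k)$ be the minimizer in Step 3. Put

$$
d_k=f_k-g_k,\qquad e_k=\|\Pi f_k-m_0\|_2+\|\Pi g_k-\widetilde m\|_2,\qquad\Delta=\|m_0-\widetilde m\|_2 .
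$$

The true functions are feasible, and their dispersion is at most $K\psi^2$. Hence $K^{-1}\sum_ke_k^2\le4\psi^2$.

*Selecting sources at each level.* Fix $\delta>0$. Let $T$ contain the levels regular for both $(m_0,\mathrm{id})$ and $(\widetilde m,\mathrm{id})$. With $r_j=2^j\delta/n$ for $0\le j\le\lceil\log_2n\rceil$, define

$$
A(t)=\big\{k:\operatorname{osc}(W_k;I_m(t,r_j))\le2r_j/\delta\text{ for all }j\text{ and both }m\in\{m_0,\widetilde m\}\big\}.
$$

Then $A(t)\in\mathcal A$. By Lemma 4, the closed set $T_k=\{t\in T:k\in A(t)\}$ satisfies $|T_k^c|\le12\delta$.

Suppose $m\in\{m_0,\widetilde m\}$ and $m(y)\le t<m(z)$ for some $t\in T_k$. Using the smallest $r_j$ that exceeds $m[y,z]$ gives

$$
W_k[y,z]\le4m[y,z]/\delta+2/n .
$$

If no such $r_j$ exists, then $m[y,z]\ge\delta$ and the same bound holds trivially. Since $\widehat\omega_kd_k$ is a difference of two residuals satisfying (2), almost every such pair obeys

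$$
\widehat\omega_k|d_k[y,z]|\lesssim\sqrt{\beta\,m[y,z]/\delta}+\beta . \tag{11}
$$

*Test functions.* Put

$$
h_t=1_{\{m_0>t\}}-1_{\{\widetilde m>t\}},\qquad v_k=\int_{T_k}h_t\,dt .
$$

For fixed $u$, the function $t\mapsto h_t(u)$ does not change sign and integrates to $m_0(u)-\widetilde m(u)$. Thus $|v_k|\le|m_0-\widetilde m|$ and $|v_k-(m_0-\widetilde m)|\le12\delta$. It follows that

$$
\langle\Pi f_k-\Pi g_k,v_k\rangle\ge\Delta^2-(12\delta+e_k)\Delta . \tag{12}
$$

On the other hand, (8) gives

$$
\begin{aligned}
\langle\Pi f_k-\Pi g_k,v_k\rangle=\langle d_k,v_k\rangle&+\int_{T_k}(H_{f_k}-H_{g_k})(\tau_{m_0}(t))\,dt\\
&+\int_{T_k}(H_{g_k}-H_{f_k})(\tau_{\widetilde m}(t))\,dt .
\end{aligned}
$$

When $\widehat\omega_k>0$, (11) lets us apply Lemma 5 to both integrals, with $\alpha_1=C\sqrt{\beta/\delta}/\widehat\omega_k$ and $\alpha_2=C\beta/\widehat\omega_k$. Since $\widehat\omega_k$ and $\mathrm{TV}(d_k)$ are bounded,

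$$
\widehat\omega_k\langle\Pi f_k-\Pi g_k,v_k\rangle\le\langle\widehat\omega_kd_k,v_k\rangle+C\Big(\frac\beta\delta\Big)^{1/2}e_k^{3/2}+C\Big(\frac{\beta^2}\delta\Big)^{1/3}e_k^{4/3}. \tag{13}
$$

This is also true when $\widehat\omega_k=0$.

*Averaging over sources.* Both sets of residuals satisfy (3), so

$$
\frac1K\sum_k\langle\widehat\omega_kd_k,v_k\rangle=\int_T\Big\langle\frac1K\sum_{k\in A(t)}\widehat\omega_kd_k,\ h_t\Big\rangle dt\le\frac{2C_0L}{\sqrt N}\int_0^1|m_0-\widetilde m|\le\frac{2C_0L}{\sqrt N}\Delta .
$$

Combine this with (12), (13), Jensen's inequality and $K^{-1}\sum_k\widehat\omega_k\ge\omega_*/2$. We obtain

$$
\Delta^2\lesssim\Big(\delta+\psi+\frac L{\sqrt N}\Big)\Delta+\Big(\frac{\beta\psi^3}\delta\Big)^{1/2}+\Big(\frac{\beta^2\psi^4}\delta\Big)^{1/3}.
$$

Take $\delta=(\beta\psi^3)^{1/5}+(\beta\psi^2)^{2/7}$, or let $\delta\downarrow0$ if $\psi=0$. Each of the last two terms is then at most $\delta^2$. Outside the event of Lemma 6, $\Delta$ is bounded. Therefore

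$$
E\|\widetilde m-m_0\|_2^2\lesssim\frac{L^2}N+\psi^2+\Phi(\psi,n/L). \tag{14}
$$

*Target correction.* Since $\|\widehat m-\widehat m_0\|_2\le\lambda/2$, Lemma 1 bounds the risk of $\widehat m$ by $CL/n_0$.

With probability at least $1-1/N$, the ball in Step 4 contains $m_0$. In that case, projecting onto the ball gives $\|\widehat m-m_0\|_2\le\|\widetilde m-m_0\|_2$. Otherwise the loss is bounded, since $\widehat m$ lies between $\widehat m_0$ and $\widetilde m$. So (14) also holds for $\widehat m$. ∎

### A.5 Proof of Theorem 4

The upper bounds follow from Lemma 1 and Theorem 2. The parametric lower bound (4) applies in both parts, since its targets have density $2$. It remains to obtain the powers of $\psi$ for $\psi>0$.

Use the construction of Section A.2 with $D=n$, $\eta=1/J$ and $\gamma=1/(7n^2J)$. We replace the product prior by an $n$-wise independent prior that has at most $n$ active coordinates.

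Let $\eta_\theta=\pi_\theta((\gamma,1])$. Give each set $U\subset\{1,\dots,J-1\}$ of size $i\le n$ the probability

$$
\eta_\theta^{\,i}\sum_{j=0}^{n-i}\binom{J-1-i}{j}(-\eta_\theta)^j
$$

of being the active set. This number is nonnegative, because $J\eta_\theta\le1$ makes the terms decrease in absolute value. By inclusion–exclusion, the total probability of the sets containing a given set of size $i\le n$ is $\eta_\theta^{\,i}$. The case $i=0$ shows that the probabilities sum to one.

Given $U$, draw the active coordinates independently from $\pi_\theta$ conditioned on $(\gamma,1]$. Set the other coordinates to $\theta\gamma$. Any collection of at most $n$ coordinates is then i.i.d. $\pi_\theta$, and $\sum_j\zeta_j\le n+1$.

Suppose that

$$
\delta\le\min\Big\{\frac\ell{16},\ \frac1{2\sqrt{n_0}},\ \frac1{7n^2(n+1)J^2}\Big\},\qquad72n^3\ell\delta^2\le\psi^2J^3 . \tag{15}
$$

Then $a\sum_j\zeta_j\le1$, and Lemma 2 places both priors in $\Theta(\psi)$. Since $P_\zeta^{\otimes n}$ is a polynomial of total degree at most $n$ in $\zeta$, the two source mixtures are identical. Le Cam's bound shows that the risk is at least of order $\ell\delta^2$.

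For (i), take $\ell=1$, $J=\lfloor\psi^{-2/7}\rfloor+1$ and $\delta=c\min(J^{-2},n_0^{-1/2})$. For small $c=c(n)$, (15) holds and $\delta^2\asymp\min(\psi^{8/7},n_0^{-1})$.

For (ii), take $J=\lfloor\psi^{-2/9}\rfloor+1$, $\delta=cJ^{-2}$ and $\ell=16\delta$. For small $c=c(n,n_0)$, (15) holds and $\ell\delta^2\asymp\psi^{4/3}$. Both target quantile functions increase with slope at least $\kappa/16$, so their densities are at most $16/\kappa\le B$. ∎

### A.6 Proof of Theorem 5

Let all covariates have law $\Gamma$. Source $k$ draws the label $1+4q/K^2$ with probability $1/2$, the label $\varphi_k$ with probability $(k/K)(1-k/K)$, and $0$ otherwise. By Section A.2, this realizes $f_k$. The target has $Q=m_0\pm\kappa/4$, with a fair sign independent of $X$.

WaTL starts from the estimates $\widehat f_k=n_k^{-1}\sum_i\widehat s_{ki}Q_{ki}$. Here $n_k$ is the size of study $k$, and $\widehat s_{ki}$ is the weight computed from its sample mean and covariance, with a pseudoinverse if needed. These weights average to one. Put $\widehat f_S=K^{-1}\sum_{k\ge1}\widehat f_k$.

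Step 1 of WaTL returns a point on the segment from $\widehat f_S$ to $\widehat f_0$, and Step 2 moves it toward $\widehat f_0$. For every regularization parameter, the output is therefore

$$
\Pi\{(1-w)\widehat f_S+w\widehat f_0\}\quad\text{for some }w\in[0,1].
$$

We have $\widehat f_0=m_0+\xi$ for a scalar $\xi$. Given the covariates, $\xi$ is a Rademacher sum with variance at least $\kappa^2/(16n_0)$. By the Paley–Zygmund inequality, $\xi^2\ge\kappa^2/(32n_0)$ with probability at least $1/12$.

The function $g_w=(1-w)\overline f+w\widehat f_0$ is nondecreasing, so the output lies within $\|\widehat f_S-\overline f\|_2$ of it. Since $\int q=0$,

$$
\|g_w-m_0\|_2^2=(1-w)^2\|\overline f-m_0\|_2^2+w^2\xi^2\ge\frac12\min\Big\{\frac{\kappa^2}{4K^4},\ \xi^2\Big\}.
$$

It remains to bound $\|\widehat f_S-\overline f\|_2$. By Chebyshev's inequality, all source sample covariances dominate $R_2I/2$ except with probability $CK/n$. On that event, $\|\widehat f_k-f_k\|_2$ is at most a constant times the errors in the sample means of $X$, $XX^{\mathsf T}$, $Q$ and $XQ$. Each of these errors has expectation $O(n^{-1/2})$.

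Markov's inequality now gives $\|\widehat f_S-\overline f\|_2\le C'n^{-1/2}$ with probability at least $23/24$. Intersect this event with the event for $\xi$, and take $n\ge C(n_0+K^4)$ with $C$ large. The stated bound follows for all $w$ at once. ∎
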